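# Bandits with Blocking Constraints: Near-Optimal Regret for Every Arm Set and Reward Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits under the *blocking constraint*: each of $M$ arms may be pulled at most once, and regret is measured against the best $T$ arms. We give one algorithm (`PTC`) that is near-optimal for every arm set and every class of $N$ reward functions, and runs in time polynomial in $N$ and $M$. Let $\kappa=O(\log(NT)\log^3M)$. Up to a constant factor and an additive $O(\kappa\sqrt T)$, `PTC` matches the regret of the best computationally unbounded policy that faces $\kappa$ times more noise. The analysis also characterizes minimax regret by a non-interactive ordering problem. For $k$-sparse linear rewards no handicap is needed: on every arm set, with no eigenvalue condition, the regret is at most $\widetilde O(k)$ times the sum of $\sqrt T$ and that arm set's minimax regret. For general classes the handicap is necessary. If sparse parities are hard to learn, every efficient algorithm has linear regret on some instances whose minimax regret is $T^{1/2+o(1)}$. The guarantee extends to arbitrary priors and feedback distributions.

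## 1 Introduction

In many sequential decision problems an action is used up once it is taken. A reader rates a book once, an expert labels an example once, and a compound is discovered once. Jain et al. (2024) brought this blocking constraint to sparse linear bandits in the data-poor regime. Their algorithm explores a subset of arms whose Gram matrix has a large minimum eigenvalue $\lambda^*_{\min}$, and then commits. They state a regret bound of order $(\lambda^*_{\min})^{-2/3}k^{2/3}T^{2/3}$, paralleling that of Hao et al. (2020) for repeatable arms.

A large eigenvalue is only a sufficient condition for learning. Duplicating one feature makes $\lambda^*_{\min}$ zero and leaves the problem unchanged. The criterion also says nothing about nonlinear or binary rewards, which Jain et al. leave for future work. We address the question underneath: *given a pool of arms and a reward model, how small can the regret be, and which arms should be spent, in which order, to attain it?*

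**Overview of our Techniques and Contributions.** We propose `PTC` (Plan, Thin, Commit). It explores in $O(\log N)$ phases. Each phase guesses the reward function, plans an ordered experiment that would refute a wrong guess before much harm is done, and runs a random fraction of that experiment.

1. We bound minimax regret from both sides by one non-interactive quantity, evaluated at two information levels that differ by a polylogarithmic factor (Theorems 1 and 3).
2. We prove that `PTC` competes with every policy facing $\kappa$ times more noise. This holds for minimax regret, for any prescribed trade-off between instances, and, with an extra factor $O(\log M)$, for Bayes regret (Theorem 3).
3. For classes closed under scaling, including sparse linear rewards, we obtain near-minimax regret at equal noise on every arm set (Corollary 1).
4. Under a sparse parity assumption, we show that the noise ratio cannot be reduced to $(\log N)^{1/2-\varepsilon}$ for general classes (Theorem 4).
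5. We extend the guarantee to binary, heavy-tailed and noiseless feedback (Theorem 5).

To our knowledge, earlier work on blocking gives no guarantee relative to the optimal policy for a general class, even with unlimited computation. Appendix A discusses that work and credits the techniques we borrow.

**Algorithmic Novelty.** With repeatable arms, the regrets of successive experiments add, so a learner can afford to restart $\log N$ times. Blocking breaks this. Suppose $T/2$ arms of value 1 are hidden among many arms of value 0. Any experiment on $T/2$ arms is free, yet two such experiments can forfeit the whole reward. We therefore track the *damage* of a set of pulls, the regret that it has made unavoidable. Damage is convex, so experiments can be averaged even though they cannot be added. Random thinning performs the averaging.

**Technical Challenges.** (A) *Order.* A pull can be harmless under one hypothesis and ruinous under another, so each hypothesis must be tested before the pulls that would hurt it. Searching over orders is a non-convex problem. We show that at any moment $O(\log T)$ hypotheses account for all restrictions on the next pull. A good policy must be able to test one of them, and we work on all of them in parallel.

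(B) *Changing costs.* Restrictions disappear as hypotheses are tested. We handle this with a multiplicative-weights scheme whose constraints expire.

(C) *Commitment.* Exploration leaves too few rounds to pull the best $T$ arms. An exchange argument bounds the loss from dropping some of them.

**Notation.** Write $z_+=\max(z,0)$, applied pointwise to functions. For $x\in[0,1]^{\mathcal A}$ and $h:\mathcal A\to\mathbb R$, let $|x|=\sum_ax_a$, $\langle x,h\rangle=\sum_ax_ah(a)$ and $\|h\|_x^2=\langle x,h^2\rangle$. Sets are identified with their indicator vectors, and $h(S)=\langle S,h\rangle$. The letter $C$ denotes universal constants.

## 2 Problem Formulation

There is a set $\mathcal A$ of $M$ arms and a horizon $2\le T\le M$. A class $\mathcal F$ of $N\ge2$ functions $\mathcal A\to[-1,1]$, called hypotheses, is given as a table. In round $t$ the learner pulls a new arm $a_t$ and observes $y_t=f(a_t)+\eta_t$. Here $f\in\mathcal F$ is unknown and $\eta_t$ is conditionally 1-sub-Gaussian. The regret is
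$$\mathsf{Reg}=\mathrm{Top}(f)-\sum_{t=1}^Tf(a_t),\qquad \mathrm{Top}(f)=\max_{|B|=T}f(B).$$

A *policy* is any randomized rule that never repeats an arm, with no limit on computation. *Noise level $\sigma$* means i.i.d. $\mathcal N(0,\sigma^2)$ noise. At that level, $\mathsf R_\sigma(\mathcal F)$ is the minimax expected regret and $\mathsf B_\sigma(\mu)$ is the optimal Bayes regret for a prior $\mu$ on $\mathcal F$. Running times count arithmetic operations.

The *damage* of a set $S$ with $|S|\le T$ is
$$D_f(S)=\mathrm{Top}(f)-\max\{f(B):B\supseteq S,\ |B|=T\}.$$
It increases with $S$ and equals the regret when $|S|=T$. For $g:\mathcal A\to[-1,1]$, define
$$\psi_f(\tau)=T\tau+\sum_a(f(a)-\tau)_+-\mathrm{Top}(f),\qquad D_f^g(S)=\max_{\tau\in[-1,1]}\big\{\langle S,(\tau-g)_+\rangle-\psi_f(\tau)\big\}.$$
Lemma 1 in Appendix B shows that $\psi_f\ge0$ and $D_f=D_f^f$. Thus $D_f^g$ measures damage under $f$ when the pulled arms are valued by $g$. We write $B_g$ for a set of $T$ arms with the largest values of $g$.

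## 3 Our Algorithm and Main Results

We use the following parameters, whose constants are not optimized:
$$m=\lceil\log_2M\rceil+2,\qquad P=\lceil\log_{3/2}N\rceil,\qquad u=\ln(8NT^2),\qquad \rho=\frac1{64m^3P},$$
$$\lambda=\frac{900u}{\rho},\qquad \Lambda=17m^2\lambda,\qquad \kappa=\sqrt{8\Lambda\ln(2T)}=O(\log(NT)\log^3M).$$

**Description of the PTC Algorithm.** The algorithm receives either a *target* $r:\mathcal F\to[0,\infty)$, by default zero, or a prior $\mu$. In each phase it follows a *schedule*: an increasing sequence of vectors in $[0,1]^{\mathcal A}$ that starts at zero and changes one coordinate at a time.

> **Algorithm 1: `PTC`**
>
> 1. Set $S=\emptyset$ and $V=\mathcal F$. After each pull in Step 2, add the arm to $S$. Then delete from $V$ every hypothesis whose sum of squared residuals exceeds the smallest one in $\mathcal F$ by more than $9u$.
> 2. For phases $i=1,\dots,2P$:
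>    - Set $V_i=V$, and let $g_i$ be the arm-wise median of $V_i$.
>    - Call `GetSchedule`$(g_i)$, and draw fresh independent $U_a\sim\mathrm{Unif}[0,1]$ for all arms.
>    - For each vector $x$ of the schedule in turn, pull the arm $a\notin S$ with $U_a\le\rho x_a$, if there is one. *Interrupt* the phase as soon as $|V|\le\frac23|V_i|$.
> 3. Choose an uninterrupted phase $I$ uniformly at random. Pull the $T-|S|$ arms of $B_{g_I}\setminus S$ with the largest values of $g_I$.
>
> If $|S|$ reaches $T$, stop. If $V$ becomes empty, finish arbitrarily.

`GetSchedule`$(g)$ pulls no arms. It maintains a vector $x$ and a *tolerance* $b_f\ge2$ for each $f\in\mathcal F$, and uses the following terms.

- A hypothesis $f$ is *live* if $\|f-g\|_x^2<\lambda$. It is a *rival* if $D_f^g(B_g)>4b_f$.
- A *quota* $(n,v)$ is the restriction "use at most $n$ arms with $g(a)\le v$". It *applies* to those arms. There is one quota for each $n\in\{1,2,4,\dots\}$ with $n\le T$ and each $v\in g(\mathcal A)$. There is also a permanent quota $(T,\infty)$.
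- A hypothesis $f$ *objects* to $(n,v)$ if $n(\tau-v)-\psi_f(\tau)>4mb_f$ for some $\tau\in[-1,1]$. A quota is *active* if it is permanent or a live hypothesis objects to it.
- For each $n$ that has a non-permanent active quota, choose a live hypothesis objecting to the one with the largest $v$. This *witness* objects to every non-permanent active quota with that $n$.
- The *heads* are the witnesses together with one live rival. There are at most $m$ heads.

Each quota $q=(n,v)$ has a weight $w_q$. The *price* $p_a$ of an arm is the sum of $w_q/n$ over the active quotas that apply to it. All ties are broken deterministically.

> **Algorithm 2: `GetSchedule`$(g)$**
>
> For $s=2,4,8,\dots$, run the following trial, until one succeeds.
>
> 1. Set $x_a=2^{-m}$ and credit $z_a=0$ for all arms. Give the quotas equal weights summing to 1. With a target, set $b_f=2r(f)+s$. With a prior, set $b_f=2$ and let $\nu$ be the current posterior.
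> 2. Run a clock from 0 to 1. Each arm with $x_a<1$ gains credit at rate
> $$h_a=\frac1{m\lambda}\sum_{f\text{ a head}}(f(a)-g(a))^2 .$$
> 3. Process the following events one at a time with the clock paused, recomputing heads and prices after each.
>    - If $x_a<1$ and $z_a\ge p_a$, multiply $w_q$ by $1+x_a/n$ for each active quota $q=(n,v)$ that applies to $a$. Then double $x_a$ and reset $z_a=0$.
>    - With a prior only: if $f$ has been a head for total time $\nu_fb_f/(4s)$ at its current tolerance, and is still a head, double $b_f$.
> 4. The trial succeeds as soon as there is no live rival. Return the tolerances and the following schedule: raise each coordinate from 0 to $2^{-m}$, replay the doublings of $x$, and then raise each coordinate in $B_g$ to 1.

### 3.1 An Offline Lower Bound on Regret

A *list* $\ell$ is a sequence of $T$ distinct arms. Given a guess $g$ and a level $L$, the *blind prefix* $\ell_f$ is the longest prefix $S$ of $\ell$ with $\|f-g\|_S^2\le L$.

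**Definition 1.** The *ordering complexity* of $\mathcal F$ at level $L$ is
$$\mathsf{Comp}_{\mathcal F}(L)=\sup_{g\in[-1,1]^{\mathcal A}}\ \min_{\text{random list }\ell}\ \sup_{f\in\mathcal F}\ \mathbb E\,D_f(\ell_f).$$

The list is chosen without feedback. It is charged only for the damage done before it could reveal that the guess is wrong.

**Theorem 1.** *Suppose a policy at noise level $\sigma$ has expected regret $r^*(f)$ on $f$. For every $g$ there is a random list whose blind prefixes at level $L=\sigma^2/(8\ln(2T))$ satisfy $\mathbb E D_f(\ell_f)\le2r^*(f)+1$ for all $f$. Hence, for any finite or infinite class,*
$$\mathsf{Comp}_{\mathcal F}(L)\le2\,\mathsf R_\sigma(\mathcal F)+1 .$$

*Proof Outline:* Run the policy on rewards generated by $g$, and change measure on the blind prefix (Appendix B.2).

### 3.2 Scheduling the Exploration

The next result says that the computed schedule is always safe relative to its tolerances. It also says that the tolerances are small whenever a good list exists.

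**Theorem 2.** *`GetSchedule`$(g)$ runs in time $\mathrm{poly}(N,M)$. For $f\in\mathcal F$, let $b_f$ be the returned tolerance. Let $x^f$ be the first vector of the schedule with $\|f-g\|_x^2\ge\lambda$, or the last vector if there is none.*

*(i) We have $|x^f|\le2mT$, $\|f-g\|^2_{x^f}\le2\lambda$, and*
$$\langle x^f,(\tau-g)_+\rangle\le16m^3(\psi_f(\tau)+b_f)\qquad\text{for all }\tau\in[-1,1].$$

*(ii) If $\|f-g\|^2_{x^f}<\lambda$, then $\|f-g\|^2_{B_g}<\lambda$ and $D^g_f(B_g)\le4b_f$.*

*(iii) Suppose that a random list and numbers $\bar r(f)\ge2$ satisfy, at level $\Lambda$,*
$$\Pr[D_f^g(\ell_f)>\alpha\bar r(f)]\le\frac1\alpha+\frac1{4m}\qquad\text{for all }f\in\mathcal F,\ \alpha\ge1.\tag{1}$$
*With a target, trial $s$ succeeds if $2r+s\ge\bar r$ pointwise. With a prior, it succeeds if $s\ge\langle\nu,\bar r\rangle$, and every trial has $\langle\nu,b\rangle\le2+4ms$.*

*Proof Outline:* Heads are live, so the total weight grows slowly, and no active quota is exceeded by more than a factor $2m$. For (iii), follow the good list until it would break an active quota. With constant probability this prefix separates some head from $g$. Its arms then gain credit faster than their prices can absorb it, so the trial cannot last until time 1 (Appendix B.3).

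### 3.3 Online Guarantees: Regret Bound for `PTC`

**Theorem 3 (Regret of `PTC`).** *`PTC` respects the blocking constraint and runs in time $\mathrm{poly}(N,M)$.*

*(a) Suppose that some policy at noise level $\kappa$ has expected regret at most $r(f)+R$ on every $f\in\mathcal F$, where $R\ge0$ need not be known. Then `PTC` with target $r$ satisfies, for every $f\in\mathcal F$,*
$$\mathbb E_f[\mathsf{Reg}]\le C\big(r(f)+R+\kappa\sqrt T\big).$$
*In particular, with $r=0$ its regret is at most $C(\mathsf R_\kappa(\mathcal F)+\kappa\sqrt T)$.*

*(b) With $r=0$, its regret is also at most $C(\mathsf{Comp}_{\mathcal F}(\Lambda)+\sqrt{T\Lambda})$.*

*(c) Given a prior $\mu$, its Bayes regret at noise level 1 is at most $C\log M\,(\mathsf B_\kappa(\mu)+\kappa\sqrt T)$.*

*Parts (a) and (b) remain true if the true mean is any $f^\circ\in[-1,1]^{\mathcal A}$ with $\|f^\circ-f\|_\infty\le T^{-1/2}$.*

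*Proof Outline:* Once a thinned schedule separates the truth from the median, a third of the hypotheses have been deleted. So each phase stops by $x^f$, and at most half of the phases are interrupted. Convexity bounds the combined damage by the average tolerance, up to $O(\sqrt{T\lambda})$ (Appendix B.4).

**Insight 1.** Theorems 1 and 3(b) give, for every arm set and finite class,
$$\tfrac12\,\mathsf{Comp}_{\mathcal F}\Big(\tfrac1{8\ln(2T)}\Big)-\tfrac12\ \le\ \mathsf R_1(\mathcal F)\ \le\ C\big(\mathsf{Comp}_{\mathcal F}(\Lambda)+\sqrt{T\Lambda}\big).$$
Up to the change of level and the additive term, low regret is possible exactly when every guess can be checked in a safe order.

For classes closed under scaling, the change of noise level costs only a factor in the regret.

**Corollary 1.** *Let $\mathcal G\subseteq[-1,1]^{\mathcal A}$ be closed under multiplication by numbers in $[0,1]$. Let $\mathcal F\subseteq\mathcal G$ be a $T^{-1/2}$-cover in the sup norm, of size $N$. Then `PTC` run on $\mathcal F$ has worst-case regret over $\mathcal G$ at most*
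$$C\kappa\big(\mathsf R_1(\mathcal G)+\sqrt T\big).$$
*Moreover, $\mathsf R_1(\mathcal G)+\sqrt T$ and $\mathsf{Comp}_{\mathcal G}(1)+\sqrt T$ agree within a factor $C\kappa$.*

*In particular, take any multiset of $M$ arms in $[-1,1]^d$ with rewards $\langle\theta,a\rangle$, where $\|\theta\|_0\le k$ and $\|\theta\|_1\le1$. Then $\kappa=O(k\log(dT)\log^3M)$, and the running time is $(dT)^{O(k)}\mathrm{poly}(M)$.*

**Remark 1.** Let $k$ be fixed and let $d,M$ be polynomial in $T$. Then `PTC` runs in polynomial time and attains the optimal regret exponent of the given arm sets whenever that exponent is at least $1/2$. The arms need not span $\mathbb R^d$.

For general classes, an efficient algorithm cannot compete at equal noise. We use the decision form of the presumed hardness of learning sparse parities from few examples (see Klivans and Servedio, 2006, for that problem).

**Assumption 1.** Let $X$ be uniform in $\{\pm1\}^{n\times n^2}$ and let $w=\lceil\log_2\log_2n\rceil$. No randomized polynomial-time test, given $X$, distinguishes the entrywise product of $w$ random distinct columns from a uniform sign vector with advantage $1/\log_2n$ for all large $n$.

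**Theorem 4.** *Under Assumption 1, for every $\varepsilon>0$ and every polynomial-time algorithm, there are instances with $T$ arbitrarily large and $\log(NM)=T^{o(1)}$ such that:*

- *$\mathsf R_\sigma(\mathcal F)\le\sqrt{T\ln N}$ for every $\sigma\le(\ln N)^{1/2-\varepsilon}$;*
- *at noise level 1, the algorithm has regret at least $T/4$ on average over $\mathcal F$.*

**Remark 2.** Blocking is the cause of this failure. If every arm has $T$ copies, averaging repeated pulls gives $\mathsf R_\kappa\le\lceil\kappa^2\rceil\mathsf R_1$. Theorem 3 then rules out such a gap.

### 3.4 Arbitrary Feedback Distributions

Now let each hypothesis specify the law $Q_{f,a}$ of the feedback from each arm. The feedback includes a reward with mean $f(a)$ and second moment at most 1, and it may include side information. We handicap the benchmark by erasing part of its feedback.

**Theorem 5.** *In this model, a variant of `PTC` satisfies Theorem 3(a) for $f\in\mathcal F$, and Theorem 3(c), with the following benchmark in place of noise level $\kappa$. The competing policy observes the feedback of each pull independently with probability $\epsilon=1/(4m^2\Lambda)$. The variant runs in polynomial time given access to likelihoods and pairwise Hellinger distances.*

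## 4 Limitations and Future Work

The running time is polynomial in the size of the class, so it is exponential in the sparsity $k$. The factor $k$ in Corollary 1 means that specialized algorithms can have a better dependence on $k$ for well-conditioned arms. The additive term prevents us from resolving rates below $\sqrt T$, and the constants are too large for practical use. Finally, Theorem 4 leaves a gap between $(\log N)^{1/2-\varepsilon}$ and our $\kappa$. We do not know the smallest noise ratio that suffices.

## A Related Work

**Bandits with Blocking.** Regret bounds exist for collaborative filtering (Bresler et al., 2014; Pal et al., 2023), kernel rewards (Vanchinathan et al., 2015), Lipschitz-type rewards (Gaucher, 2020) and sparse linear rewards (Jain et al., 2024). The closest general treatment is by Xu et al. (2022). They bound Bayes regret by a worst-case information ratio and the entropy of the best $T$ arms, without a matching lower bound.

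**Bandits with Repeatable Arms.** Hao et al. (2020) and Jang et al. (2022) give sparse rates that are tight for worst-case arm sets of a given conditioning. The decision-estimation coefficient (Foster et al., 2021, 2023) characterizes general classes up to a change of information level that depends on $\log N$. Definition 1 and Theorem 1 follow its use of a reference model and a change of measure. They replace its single action distribution by an ordered list, and its linear regret by damage. Testing a majority guess in order to shrink the version space is a classical idea in query learning (Hegedüs, 1995; see Amin et al., 2011, for bandits).

**Approximating Optimal Policies.** Golovin et al. (2010) approximate the optimal cost of noisy identification, where the costs of tests add. Jiang et al. (2017) prove that active search is hard to approximate given oracle access to the posterior. Theorem 4 adapts their idea of a treasure located by a secret set of points to explicit tables and Gaussian noise. The updates in `GetSchedule` come from online set cover (Alon et al., 2003) and online mixed packing and covering (Azar et al., 2013). Our addition is the reduction of the ordering problem to few heads and expiring quotas. Comparing with a handicapped optimum is resource augmentation in the sense of Kalyanasundaram and Pruhs (2000).

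## B Technical Proofs

### B.1 Properties of Damage

**Lemma 1.** *Let $f,g:\mathcal A\to[-1,1]$ and $|S|\le T$.*

*(a) $\psi_f\ge0$ on $[-1,1]$, and $D_f(S)=D_f^f(S)$.*

*(b) $|\langle x,(\tau-f)_+\rangle-\langle x,(\tau-g)_+\rangle|\le\sqrt{|x|}\,\|f-g\|_x$. Hence $|D_f^g(S)-D_f(S)|\le\sqrt T\|f-g\|_S$.*

*(c) $D_f^g(B_g)\le D_f^g(B)$ whenever $|B|=T$.*

*(d) Let $\widehat B$ consist of $S$ and the $T-|S|$ arms of $B_g\setminus S$ with the largest values of $g$. Then*
$$D_f(\widehat B)\le D_f(S)+D_f(B_g)+\sqrt T\|f-g\|_{B_g}.$$

*Proof.* (a) The sum of the $n$ largest among numbers $c_j\in[-1,1]$ equals $\min_{\tau\in[-1,1]}\{n\tau+\sum_j(c_j-\tau)_+\}$. Applying this outside $S$ with $n=T-|S|$ gives
$$\max_{B\supseteq S,\,|B|=T}f(B)=\min_\tau\Big\{T\tau+\sum_a(f(a)-\tau)_+-\langle S,(\tau-f)_+\rangle\Big\}.$$
This is $D_f=D_f^f$. Taking $S=\emptyset$ gives $\min\psi_f=0$.

(b) The map $z\mapsto(\tau-z)_+$ is 1-Lipschitz. Apply Cauchy–Schwarz.

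(c) For every $\tau$, the set $B_g$ minimizes $\langle B,(\tau-g)_+\rangle$ among sets of size $T$.

(d) Let $B^+\supseteq S$ attain the maximum in $D_f(S)$, and put $E=B^+\setminus(S\cup B_g)$. Since $|B_g\setminus B^+|=|B^+\setminus B_g|\ge|E|$, we can choose $E'\subseteq B_g\setminus B^+$ with $|E'|=|E|$. Let
$$B_1=(B^+\setminus E)\cup E',\qquad B_2=(B_g\setminus E')\cup E.$$
Both sets have size $T$, and $f(B_1)+f(B_2)=f(B^+)+f(B_g)$. As $f(B_2)\le\mathrm{Top}(f)$, we get $D_f(B_1)\le D_f(S)+D_f(B_g)$.

Also $S\subseteq B_1\subseteq S\cup B_g$. So $g(\widehat B)\ge g(B_1)$, and these two sets differ only inside $B_g$. Therefore
$$f(B_1)-f(\widehat B)\le\langle B_g,|f-g|\rangle\le\sqrt T\|f-g\|_{B_g}.\qquad\square$$

### B.2 Proof of Theorem 1

Let $\ell$ be the sequence of arms that the policy pulls when the means are $g$. Fix $f$ and put $h=g-f$. Let $I_t$ indicate that $\sum_{j\le t}h(a_j)^2\le L$. It is determined before $y_t$ is observed.

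The *stopped transcript* consists of the policy's random seed and the rewards $y_t$ with $I_t=1$. It determines $\ell_f$. Its likelihood ratio under $g$ relative to $f$ is $\exp(Z+J/2)$, where
$$Z=\sigma^{-2}\sum_tI_th(a_t)(y_t-g(a_t)),\qquad J=\sigma^{-2}\sum_tI_th(a_t)^2\le v:=\frac1{8\ln(2T)}.$$

Under $g$, the variable $\exp(\beta Z-\beta^2J/2)$ has mean 1 for every $\beta$. Taking $\beta=1/(2v)$ gives $\Pr_g[Z>1/2]\le e^{-1/(8v)}=1/(2T)$. Off this event the likelihood ratio is at most $e^{1/2+v/2}<2$. Since damage lies in $[0,2T]$,
$$\mathbb E_gD_f(\ell_f)\le2\,\mathbb E_fD_f(\ell_f)+1\le2r^*(f)+1.$$
The last step holds because the damage of a prefix is at most the final regret. $\square$

### B.3 Proof of Theorem 2

**Step 1. The total weight is at most 2.** Doubling $x_a$ increases $\sum_qw_q$ by $p_ax_a\le z_ax_a$. The right side is the integral of $x_ah_a$ since the previous doubling of $x_a$, or since time 0. There are at most $m$ heads and all are live, so $\sum_ax_ah_a\le1$ at all times. The total weight therefore never exceeds 2.

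**Step 2. Active quotas are nearly respected.** There are at most $mM\le2^{2m-3}$ quotas. Suppose $q=(n,v)$ has been active at every doubling so far, and that these doublings have added mass $ny$ to the arms to which it applies. Since $1+c\ge2^c$ on $[0,1]$, we have $2\ge w_q\ge2^{-(2m-3)}2^y$. Thus $y\le2m-2$. The initial mass is at most $1/4$, so
$$\sum_{a:\,g(a)\le v}x_a\le(2m-1)n.\tag{2}$$

**Step 3. Parts (i) and (ii).** Apply (2) to the permanent quota and add $B_g$. This gives $|x^f|\le2mT$. One step of the schedule increases $\|f-g\|^2_x$ by at most 4, so $\|f-g\|^2_{x^f}\le2\lambda$.

Every hypothesis is live at the start of a trial. Let $x$ be the vector just after the doubling at which $f$ ceases to be live, or the vector at the end of the trial if $f$ stays live. Tolerances only increase, and $b_f$ is fixed once $f$ is no longer live. So each quota to which $f$ objects at its final tolerance was active at all doublings leading to $x$, and (2) holds for it.

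Fix $\tau$ and put $Y=\psi_f(\tau)+4mb_f\ge2$. Let $n^*$ be the largest power of two not exceeding $T$. For $n=2,4,\dots,n^*$, consider the arms with
$$Y/n<\tau-g(a)\le2Y/n.$$
If there are any, let $v$ be their largest value of $g$. Then $f$ objects to $(n,v)$, so by (2) these arms contribute at most $4mY$ to $\langle x,(\tau-g)_+\rangle$.

No arm has $\tau-g(a)>Y$. The arms with $\tau-g(a)\le Y/n^*$ contribute at most $2mTY/n^*\le4mY$. There are at most $m-1$ groups in all, so
$$\langle x,(\tau-g)_+\rangle\le4m(m-1)Y\le16m^2(m-1)(\psi_f(\tau)+b_f).$$

If $f$ ceased to be live, then $x^f=x$ and (i) follows. Otherwise $x^f\le x+B_g$, and $f$ is not a rival because the trial succeeded. Then $\langle B_g,(\tau-g)_+\rangle\le\psi_f(\tau)+4b_f$, and adding this proves (i).

Under the hypothesis of (ii), $x^f$ is the last vector, which dominates $B_g$. Also $f$ was live at the end of the trial, so it is not a rival. This proves (ii).

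**Step 4. Tolerances are usually large enough.** Assume the conditions of (iii), and suppose that the trial reaches time 1 without success. Call a time *good* if every head has $b_f\ge\bar r(f)$.

With a target, all times are good. With a prior, summing a geometric series shows that $f$ is a head with $b_f<\bar r(f)$ for total time at most $2\nu_f\bar r(f)/(4s)$. These times sum to at most $1/2$. In both cases the good times have measure at least $1/2$.

For the bound on tolerances, note that raising $b_f$ from 2 to its current value uses time $\nu_f(b_f-2)/(4s)$ as a head. The total time spent as heads is at most $m$. Hence $\langle\nu,b\rangle\le2+4ms$ in every trial.

**Step 5. An upper bound on credit.** We ignore the finitely many event times. For a fixed list $\ell$, let $S(t)$ be its longest prefix that obeys every quota active at time $t$. Quotas never become active again, so $S(t)$ increases with $t$. Define
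$$\Gamma(\ell)=\int_0^1\sum_{a\in S(t):\,x_a<1}h_a\,dt .$$

Say that $q$ *meets* $a$ if $q$ applies to $a$ and is active at some time when $a\in S(t)$. Let $\bar p_a$ be the sum of $w_q/n$ over the quotas $q=(n,v)$ that meet $a$, using the final weights.

Whenever $a\in S(t)$ and $x_a<1$, we have $z_a<p_a\le\bar p_a$. The coordinate $x_a$ takes at most $m$ values below 1, and its credit is reset only when it changes. So $a$ contributes at most $m\bar p_a$ to $\Gamma(\ell)$.

The sets $S(t)$ are nested and obey $q=(n,v)$ while it is active, so $q$ meets at most $n$ arms. Hence
$$\Gamma(\ell)\le m\sum_a\bar p_a\le m\sum_qw_q\le2m.\tag{3}$$

**Step 6. A lower bound on credit.** Draw $\ell$ as in (1). The trial does not depend on $\ell$. Fix a good time $t$. Apply (1) with $\alpha=4$ to the chosen rival $f_0$, and with $\alpha=4m$ to each of the at most $m-1$ witnesses. With probability at least $1/4$,
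$$D_{f_0}^g(\ell_{f_0})\le4b_{f_0}\qquad\text{and}\qquad D_f^g(\ell_f)\le4mb_f\ \text{ for every witness }f.$$
On this event there are two cases.

- If $S(t)$ is the whole list, Lemma 1(c) gives $D^g_{f_0}(S(t))\ge D^g_{f_0}(B_g)>4b_{f_0}$.
- Otherwise the next arm would break a non-permanent active quota $(n,v)$. Then $S(t)$ contains $n$ arms with $g(a)\le v$. The witness $f$ for $n$ objects to this quota, so $D_f^g(S(t))>4mb_f$.

Since $D_f^g$ is monotone, in either case $S(t)$ is longer than the blind prefix of some head $f$. Thus $\|f-g\|^2_{S(t)}>\Lambda$. As $f$ is live, arms with $x_a=1$ contribute less than $\lambda$ to this sum. Integrating over the good times gives
$$\mathbb E\,\Gamma(\ell)\ge\frac12\cdot\frac14\cdot\frac{\Lambda-\lambda}{m\lambda}=\frac{17m^2-1}{8m}>2m.$$
This contradicts (3) and proves (iii).

**Step 7. Running time.** A hypothesis with $b_f\ge T$ is never a head. So a trial has at most $m(M+N)$ events. Rates are constant between events, so the next event can be computed directly. Each maximization over $\tau$ is piecewise linear with $O(M)$ breakpoints. Finally, (1) always holds with $\bar r\equiv2T$, so there are $O(\log T)$ trials. $\square$

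### B.4 Proof of Theorem 3

The blocking constraint holds by construction, and the running time follows from Theorem 2. Let the true mean be $f^\circ$, within $T^{-1/2}$ of $f\in\mathcal F$. Let $b^i_f$ be the tolerance returned in phase $i$, taken to be 0 if that phase never starts. Put $\bar b=\frac1{2P}\sum_ib_f^i$. We first prove
$$\mathbb E[\mathsf{Reg}]\le9\,\mathbb E\bar b+5\sqrt{T\lambda}.\tag{4}$$
Regret is at most $2T$, so we may assume $\lambda\le T$. Note that $4Pu\le\lambda$ and $u\ge4$.

**Step 1. Confidence sets.** For $f'\in\mathcal F$ put $h=f'-f$. The process $\exp(\frac14\sum_t\eta_th(a_t)-\frac1{32}\|h\|_S^2)$ is a supermartingale. By Ville's inequality, with probability at least $1-Ne^{-u}$,
$$\sum_t\eta_th(a_t)\le\tfrac18\|h\|_S^2+4u$$
for all $f'$ at all times. Also $\sum_t(f^\circ-f)(a_t)h(a_t)\le\|h\|_S\le\frac18\|h\|_S^2+2$.

The sum of squared residuals of $f'$ minus that of $f$ is therefore at least $\frac12\|h\|_S^2-9u$. Consequently, throughout exploration,
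$$f\in V,\qquad\text{and}\qquad\|f'-f\|_S^2\le36u\ \text{ for all }f'\in V.\tag{5}$$

**Step 2. A wrong median interrupts the phase.** Let $G=\|f-g_i\|_S^2$, and draw $f'$ uniformly from $V_i$. For each arm, $|f'(a)-f(a)|\ge|g_i(a)-f(a)|$ with probability at least $1/2$, because $g_i(a)$ is a median.

Sum $(g_i(a)-f(a))^2$ over the arms of $S$ where this inequality holds. The sum lies in $[0,G]$ and has mean at least $G/2$. So it is at least $G/4$ with probability at least $1/3$. Thus at least a third of $V_i$ has $\|f'-f\|_S^2\ge G/4$. By (5), the phase is interrupted once $G>144u$.

**Step 3. Thinning.** Let $x^i$ be the vector $x^f$ of phase $i$, and let $X_i=\{a:U_a\le\rho x_a^i\}$. Given the past, $X_i$ contains each arm independently with probability $\rho x_a^i$.

We use Chernoff's bound in the following form. A sum of independent variables in $[0,c]$ with total mean $E$ exceeds $2E+cu$, or falls below $E/2-cu$, with probability at most $e^{-u}$ each. For every phase that starts, this gives
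$$|X_i|\le2\rho|x^i|+u,\tag{6}$$
$$\langle X_i,(\tau-f)_+\rangle\le2\rho\langle x^i,(\tau-f)_+\rangle+2u\qquad\text{for }\tau\in[-1,1]\cap\tfrac1T\mathbb Z,\tag{7}$$
$$\|f-g_i\|^2_{X_i}\ge\rho\lambda/2-8u=442u\qquad\text{if }\|f-g_i\|^2_{x^i}\ge\lambda.\tag{8}$$
Since $P\le N$, the probability that any of (5)–(8) fails is at most $(2N+2N(2T+3))e^{-u}\le1/T$. Assume from now on that they all hold.

By (8) and Step 2, phase $i$ never proceeds beyond $x^i$. So its pulls lie in $X_i$, and if it is uninterrupted then $\|f-g_i\|^2_{x^i}<\lambda$.

We have $4P\rho=1/(16m^3)$. By (6) and Theorem 2(i),
$$\sum_i|X_i|\le\frac{T}{8m^2}+2Pu<T.$$
Hence all phases are run. As $V$ is never empty, at most $P$ of them are interrupted.

**Step 4. Damage from exploration.** Theorem 2(i) and Lemma 1(b) give
$$\langle x^i,(\tau-f)_+\rangle\le16m^3(\psi_f(\tau)+b_f^i)+2\sqrt{mT\lambda}.$$
Rounding $\tau$ down to the grid in (7) changes $\langle S,(\tau-f)_+\rangle$ by at most 1. Summing (7) over the phases therefore yields, for all $\tau\in[-1,1]$,
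$$\langle S,(\tau-f)_+\rangle\le1+\psi_f(\tau)+\bar b+\frac{2\sqrt{mT\lambda}}{16m^3}+4Pu.$$
By Lemma 1(a), $D_f(S)\le\bar b+2\sqrt{T\lambda}$.

**Step 5. Commitment.** For the chosen phase $I$, Theorem 2(ii) and Lemma 1(b) give
$$\|f-g_I\|^2_{B_{g_I}}<\lambda,\qquad D_f(B_{g_I})\le4b_f^I+\sqrt{T\lambda}.$$
By Lemma 1(d), the regret measured by $f$ is at most $\bar b+4b_f^I+4\sqrt{T\lambda}$. The index $I$ is uniform over at least $P$ phases, so the conditional mean of $b_f^I$ is at most $2\bar b$.

Replacing $f$ by $f^\circ$ adds at most $2\sqrt T$. The failure event adds at most 2 in expectation. This proves (4).

**Step 6. Bounding the tolerances.** Suppose that for every $g$ some random list satisfies $\mathbb ED_f(\ell_f)\le r'(f)$ at level $\Lambda$. By Lemma 1(b) and Markov's inequality, (1) holds with $\bar r=r'+\sqrt{T\Lambda}$.

(a) Theorem 1 with $\sigma=\kappa$ allows $r'=2r+2R+1$. By Theorem 2(iii), every phase uses $s\le2(2R+1+\sqrt{T\Lambda})$. Substitute $b_f^i=2r(f)+s$ into (4).

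(b) Take $r'\equiv\mathsf{Comp}_{\mathcal F}(\Lambda)$ and argue in the same way.

(c) Let $r^*(f)$ be the regret of any policy at noise level $\kappa$, and take $r'=2r^*+1$. A phase with posterior $\nu$ uses $s\le2\langle\nu,\bar r\rangle$. So $\langle\nu,b^i\rangle\le2+8m\langle\nu,\bar r\rangle$. The vector $b^i$ is determined by the history before phase $i$. For $f\sim\mu$, the tower property gives $\mathbb Eb_f^i\le2+8m\langle\mu,\bar r\rangle$. Apply (4) and take the infimum over policies. $\square$

### B.5 Proof of Corollary 1

Dividing rewards by $\kappa$ turns the instance $f$ at noise level $\kappa$ into the instance $f/\kappa\in\mathcal G$ at noise level 1. It divides regret by $\kappa$. Hence $\mathsf R_\kappa(\mathcal F)\le\kappa\mathsf R_1(\mathcal G)$, and Theorem 3(a) gives the regret bound.

Similarly, using the list for $g/\alpha$ as the list for $g$ shows that $\mathsf{Comp}_{\mathcal G}(\alpha^2L)\le\alpha\,\mathsf{Comp}_{\mathcal G}(L)$ for $\alpha\ge1$. Theorems 1 and 3(b) then give
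$$\mathsf{Comp}_{\mathcal G}(1)\le\sqrt{8\ln(2T)}\,(2\mathsf R_1(\mathcal G)+1),\qquad \mathsf R_1(\mathcal G)\le C\sqrt\Lambda\,(\mathsf{Comp}_{\mathcal G}(1)+\sqrt T).$$

For sparse rewards, round each coordinate of $\theta$ toward zero to a multiple of $1/(k\sqrt T)$. This stays in the class and gives a $T^{-1/2}$-cover of size at most $d^k(2k\sqrt T+1)^k$. $\square$

### B.6 Proof of Theorem 4

**Construction.** Let $n$ be large, and set
$$T=2^{w^2},\qquad q=w^2+4,\qquad \delta=\sqrt{\ln n/(8T)}.$$
Given $X$ and vectors $z^1,\dots,z^q\in\{\pm1\}^n$, put $c(i)=(z_i^1,\dots,z_i^q)$. There are $T$ *probe* arms for each column of $X$. There is also a group of $T/2$ *prize* arms for each of the $16T$ elements of $\{\pm1\}^q$.

There are $N=n$ hypotheses. Under hypothesis $i$, probes of column $j$ have mean $\delta X_{ij}$, prize arms in group $c(i)$ have mean 1, and all other arms have mean 0. The instance has size polynomial in $n$, and $\log(NM)=O(2^w)=T^{o(1)}$.

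**Planted case.** Suppose each $z^j$ is a product of $w$ columns. Consider the policy that pulls $\lfloor T/(2qw)\rfloor$ probes for each of the at most $qw$ columns involved. It estimates their signs, computes $c(i)$, pulls that group, and finishes arbitrarily.

At noise level $\sigma\le(\ln n)^{1/2-\varepsilon}$, it errs with probability at most
$$qw\exp\big(-(\ln n)^{2\varepsilon}/(64qw)\big)\le1/T.$$
Its expected regret is at most $\delta T+2\le\sqrt{T\ln n}$.

**Null case.** Suppose the $z^j$ are independent and uniform. We show that, with probability $1-o(1)$ over $c$, every policy has average regret at least $T/3$ at noise level 1.

Let $\mathbb P_i$ be the law of the transcript under hypothesis $i$ with the prize removed. Let $\mathbb P_0$ be its law when all means are zero. Removing the prize does not change the probability of ever touching group $c(i)$. If $H$ is the set of groups touched, the average of this probability over $i$ is
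$$\mathbb E_0\Big[\frac1n\sum_iL_i\mathbf 1\{c(i)\in H\}\Big],\qquad L_i=\exp\sum_{t\text{ a probe pull}}\big(\delta X_{ij_t}y_t-\delta^2/2\big),\tag{9}$$
where $j_t$ is the column probed in round $t$.

We have $\mathbb E_0L_i=1$ and $\mathbb E_0L_i^2\le e^{\delta^2T}=n^{1/8}$. So replacing $L_i$ by $\tilde L_i=\min(L_i,n^{1/4})$ changes (9) by at most $n^{-1/8}$.

Fix a transcript. Since $|H|\le T$, Hoeffding's inequality over $c$ gives
$$\frac1n\sum_i\tilde L_i\mathbf 1\{c(i)\in H\}\le\frac1{16n}\sum_i\tilde L_i+\frac1{100}$$
except with probability $\exp(-\sqrt n/5000)$. There are at most $(3nTM)^T=\exp(n^{o(1)})$ transcripts with rewards in $[-n,n]\cap\frac1T\mathbb Z$. With probability $1-o(1)$, the inequality holds for all of them.

Rounding rewards in $[-n,n]$ to this grid changes each $\tilde L_i$ by a factor at most $e^\delta=1+o(1)$. Rewards outside $[-n,n]$ contribute $o(1)$. Hence (9) is at most $1/16+1/100+o(1)\le1/8$ for every policy. Since $\mathrm{Top}\ge T/2$, the average regret is at least $T/2-T/16-\delta T\ge T/3$.

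**Reduction.** Suppose a polynomial-time algorithm has average regret below $T/4$ on all planted instances for all large $n$. Simulating it estimates its average regret to within $T/50$ with probability $1-o(1)$. This distinguishes $q$ independent planted vectors from $q$ uniform ones with advantage $1-o(1)$.

Given $X$, both kinds of vector can be sampled efficiently. A hybrid argument therefore distinguishes a single vector with advantage $(1-o(1))/q>1/\log_2n$. This contradicts Assumption 1. $\square$

### B.7 Proof of Theorem 5

A guess $g$ now assigns a feedback law to each arm, with mean reward $g(a)$. Define
$$\mathsf d_a(f,g)^2=4\int\big(\sqrt{dQ_{f,a}}-\sqrt{dQ_{g,a}}\big)^2\le8.$$
By Cauchy–Schwarz and the second-moment bound, $|f(a)-g(a)|\le\mathsf d_a(f,g)$.

Replace $(f(a)-g(a))^2$ by $\mathsf d_a(f,g)^2$ in all norms, blind prefixes and credit rates. Lemma 1 uses only the inequality just stated. Theorem 2 uses only that the squared distances are bounded, and the bound 8 serves in place of 4. Inequality (8) already allows summands as large as 8. It remains to replace Steps 1 and 2 of Appendix B.4, and Theorem 1.

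**Confidence sets.** Delete a hypothesis when its log-likelihood is more than $u$ below the largest one. Let $A$ be the likelihood ratio of $f'$ to the truth $f$. Both $A$ and $\sqrt A\exp(\|f'-f\|_S^2/8)$ are supermartingales. With probability at least $1-2Ne^{-u}$, both stay below $e^u$ for all $f'$. Then $f$ is never deleted, and every $f'\in V$ has $\|f'-f\|_S^2\le12u$.

**Median.** For each arm, choose $Q_{g_i,a}$ among the laws of the members of $V_i$. Choose it to minimize the radius of a $\mathsf d_a$-ball around it that contains more than half of $V_i$.

Put $\Delta=\mathsf d_a(f,g_i)$. We claim that at least half of $V_i$ is at distance at least $\Delta/3$ from $f$. Otherwise a strict majority is at distance less than $\Delta/3$ from $f$. Centering a ball at one of its members shows that the minimal radius is less than $2\Delta/3$. The two majorities intersect, so the triangle inequality gives $\Delta<\Delta$, a contradiction.

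The argument of Step 2 now shows that at least a third of $V_i$ has $\|f'-f\|_S^2\ge G/36$. So the phase is interrupted once $G>432u$, which (8) ensures. Hence (4) holds.

**Lists.** Let the competing policy have expected regret $r^*(f)$. Run it against $g$, with erasures, to obtain $\ell$. For one pull of arm $a$, the Hellinger affinity between the observations under $f$ and $g$ is $\beta_a=1-\epsilon\,\mathsf d_a(f,g)^2/8$.

Let $A$ now be the likelihood ratio of $f$ to $g$ for the stopped transcript. Conditioning one pull at a time gives
$$\mathbb E_g\Big[\sqrt A\Big/\prod_{a\in\ell_f}\beta_a\Big]=1.$$
The product is always at least $1-\epsilon\Lambda/8$, so $\mathbb E_g\sqrt A\ge1-\epsilon\Lambda/8$. The two laws of the stopped transcript are therefore within total variation distance $\sqrt{\epsilon\Lambda/4}=1/(4m)$.

Markov's inequality under $f$ now gives
$$\Pr_g[D_f(\ell_f)>\alpha r^*(f)]\le\frac1\alpha+\frac1{4m}.$$
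By Lemma 1(b), condition (1) holds with $\bar r=r^*+\sqrt{T\Lambda}$. Step 6 of Appendix B.4 completes the proof. $\square$
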